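# Variable Metric Decomposition of Finite-Dimensional Monotone Inclusions with Set-Valued Coupling of Product Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric decomposition method of Lotito, Parente and Solodov finds a zero of a maximal monotone operator $F(x,y)\times[G(x,y)+H(y)]$ when the coupling $G$ is single-valued and Lipschitz-continuous. We show that convergence needs neither property. It is enough that $G$ have a closed, locally bounded model which is maximal monotone in the variable treated implicitly, and that the regularization parameter be found by backtracking on a weaker acceptance test. As in the original theorem, a solution is assumed to exist and the metrics are bounded, with summable one-sided variation. Under metric subregularity and with a nearest-point selection from $G$, the rate is linear if the model is Lipschitz in the frozen variables alone. For an everywhere defined maximal monotone coupling of any number of blocks, the parallel form of the method solves all solvable problems with separable $H$ if and only if the values of the coupling are Cartesian products. For such couplings, the conditions on the problem needed for the linear rate hold whenever the data are polyhedral, and a variant converges without backtracking for regularization parameters in any compact subset of $(0,\infty)$.

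*Keywords:* Proximal point methods, variable metric, maximal monotone operator, set-valued coupling, decomposition, nonsmooth games

## 1. Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n\times\mathbb R^m$. This paper concerns the inclusion

$$0\in T(z),\qquad z=(x,y),\tag{1}$$

in the case where

$$T(x,y)=F(x,y)\times[G(x,y)+H(y)],\tag{2}$$

and methods that solve it through separate subproblems in $x$ and in $y$.

The starting point is the hybrid inexact proximal point method [24] in its variable metric form [18]. The $\varepsilon$-enlargement of a maximal monotone operator $A$ is

$$A^\varepsilon(z)=\{v\mid \langle v-v',z-z'\rangle\ge-\varepsilon\ \text{ whenever } v'\in A(z')\}.$$

Given an iterate $z^k$, a positive definite matrix $M_k$ and numbers $c>0$, $\sigma\in(0,1)$, the hybrid method looks for $\hat z$ and $\hat v\in T^\varepsilon(\hat z)$ with

$$\|cM_k\hat v+\hat z-z^k\|^2_{M_k^{-1}}+2c\varepsilon\le\sigma^2\left(\|cM_k\hat v\|^2_{M_k^{-1}}+\|\hat z-z^k\|^2_{M_k^{-1}}\right).\tag{3}$$

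It then makes a relaxed projection of $z^k$ onto the halfspace $\{z\mid\langle\hat v,z-\hat z\rangle\le\varepsilon\}$, which contains all solutions.

Building on Tseng [25] and Solodov [23], Lotito, Parente and Solodov [15] obtain $\hat z$ and $\hat v$ from a forward-backward step in $y$ followed by a proximal step in $x$. Their main result [15, Theorem 2.2] gives convergence when $G$ is single-valued and Lipschitz-continuous and $c$ is small but bounded away from zero. If $T^{-1}$ is Lipschitzian at zero, it also gives a linear rate for suitably chosen parameters. Thus $F$ may be set-valued, but everything set-valued in the second factor must be independent of $x$. This excludes general saddle functions that are nonsmooth in both variables, and games in which several players have nonsmooth interaction costs.

Related splitting methods relax the Lipschitz condition but keep continuity. In the block-decomposition method of Monteiro and Svaiter [17], only a cross Lipschitz constant restricts the step. Boţ, Csetnek and Sedlmayer [3] allow a saddle function to be nonsmooth in one variable and require a Lipschitz gradient in the other. Backtracking handles merely continuous operators in [26] and, in finite dimensions, in projective splitting [12]. The warped resolvent frameworks [5, 11, 16] work with single-valued kernels under continuity-type conditions. Linear rates under metric subregularity are available in [22, 16].

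Discontinuous couplings have been treated by other means. The closest work is that of Kallio and Ruszczyński [13] on saddle functions and of Flåm and Ruszczyński [10] on games with a convex-concave Nikaido–Isoda function. These methods combine partial proximal steps with subgradients of a convex-concave function, which a general monotone operator does not provide. (See also [8] for recent work on corrected best responses in monotone games.) Bundle and combined relaxation methods [7, 14] accept general set-valued operators, but use inner loops that aggregate elements of the operator collected at many points.

We show that the two-step scheme of [15] itself works without continuity, using one arbitrary element of $G$ at each trial point. All results below are finite-dimensional, assume that a solution exists, and keep the conditions of [15] on the metrics.

1. Theorem 2.3 proves convergence for set-valued $G$ having a closed, locally bounded model that is maximal monotone in the variable treated implicitly. The parameter $c$ is found by backtracking, from bounded initial values that do not tend to zero. The rate is linear under metric subregularity if the model is Lipschitz in the frozen variables, with some restrictions on the implementation. The theorem covers every run considered in [15, Theorem 2.2].
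2. For an everywhere defined maximal monotone coupling of $p$ blocks, Theorem 3.1 identifies the exact condition that replaces continuity. The parallel method solves all solvable problems with separable $H$ if and only if the values of the coupling are Cartesian products. If the data are also polyhedral, the conditions on the problem needed for the linear rate hold automatically.
3. For the same product-valued couplings, Theorem 3.5 gives a variant that needs neither backtracking nor small $c$.

The difficulty is that the accepted values of $c$ may tend to zero. The usual analysis of backtracking then examines the last rejected trial and uses continuity of $G$. We instead pass to the limit along the iterates for each fixed trial number, and only then let $c\to0$. Monotonicity of the model lets us compare these limiting trials with every element of $G$ at the cluster point, so outer semicontinuity suffices.

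Our notation is as follows. We write $\|z\|_M^2=\langle z,Mz\rangle$, $\mathcal B$ for the closed unit ball, $N_D$ for the normal cone to $D$, and $S=T^{-1}(0)$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. We use the following standard facts about a maximal monotone operator $A$ on a Euclidean space [2, 6, 21].

- The operator $I+A$ is onto (Minty's theorem).
- The set $D=\operatorname{cl}\operatorname{dom}A$ is convex, $\operatorname{ri}D\subset\operatorname{dom}A$, and $(I+\lambda A)^{-1}$ tends pointwise to the projection onto $D$ as $\lambda\downarrow0$.
- We have $A^0=A$ and $\operatorname{dom}A^\varepsilon\subset D$.
- A monotone operator is locally bounded at interior points of its domain.
- The sum of two maximal monotone operators is maximal monotone if the relative interiors of their domains meet.

## 2. Variable Metric Hybrid Proximal Decomposition with Set-Valued Coupling

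Let $T$ be given by (2), where $F$, $G$ and $H$ may all be set-valued. We allow $n=0$, in which case $T=G+H$ and all references to $x$ and $F$ are to be omitted. Our assumptions are these.

**B1** There is a mapping $(z,y')\mapsto\Gamma_z(y')\subset\mathbb R^m$ on $\mathbb R^{n+m}\times\mathbb R^m$, called a *model* of $G$, which has nonempty values and closed graph and is bounded on bounded sets. For every $z=(x,y)$, the operator $\Gamma_z$ is maximal monotone and $\Gamma_z(y)=G(z)$.

**B2** $H$ is maximal monotone. We put $Y=\operatorname{cl}\operatorname{dom}H$.

**B3** $T$ is maximal monotone, and so is $F(\cdot,y)$ for each $y\in Y$. For some $x^\circ$, the function $y\mapsto\operatorname{dist}(0,F(x^\circ,y))$ is bounded on bounded subsets of $Y$.

By B1, $G$ has closed graph and nonempty compact convex values, and is bounded on bounded sets. A continuous single-valued $G$ has the constant model $\Gamma_z\equiv G(z)$, which is the one used in [15]. If $G$ has nonempty values and closed graph, is locally bounded, and is maximal monotone in $y$, one may take $\Gamma_z(y')=G(x,y')$. Models that split $y$ into further blocks appear in Section 3.

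Assumption B3 follows from the monotonicity assumption made in [15].

**Lemma 2.1.** *If B1 and B2 hold and $F\times G$ is maximal monotone, then B3 holds.*

**Proof.** Put $A=F\times G$ and $D=\operatorname{cl}\operatorname{dom}A$. For any $w$, the points $z_\lambda=(I+\lambda A)^{-1}w$ tend to the projection $w_D$ of $w$ onto $D$. The $y$-part of $w-z_\lambda$ lies in $\lambda G(z_\lambda)$, so $w-w_D$ has zero $y$-part. Since $D$ is the intersection of the sets $\{z\mid\langle w-w_D,z-w_D\rangle\le0\}$, it has the form $X\times\mathbb R^m$. Hence $\operatorname{ri}X\times\mathbb R^m\subset\operatorname{dom}A$.

By the sum rule, $T$ is maximal monotone. The same argument with $N_{\{y\}}$ in place of $H$ shows that $F(\cdot,y)$ is maximal monotone for every $y$.

Let $x^\circ\in\operatorname{ri}X$, and let $\Pi$ be the orthogonal projection onto the subspace $V$ parallel to $\operatorname{aff}X$. Maximality gives $F(z)+V^\perp=F(z)$, so $\Pi F(z)\subset F(z)$. The operator $\Pi F\times G$ is monotone on $\operatorname{aff}D$, and each point $(x^\circ,y)$ is interior to its domain relative to that space. It is therefore locally bounded at these points. □

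The proof also shows that the domain condition A4 of [15] is redundant.

In the method below, $M_k=\operatorname{diag}(P_k,Q_k)$. The symbol $|\cdot|_k$ denotes the norm induced by $M_k^{-1}$, or by $P_k^{-1}$ or $Q_k^{-1}$ when applied to one block.

**Algorithm 2.2.**

**Initialization:** Choose $z^0$ and $\beta,\theta,\sigma\in(0,1)$. Put $\delta=(1-\sigma^2)/2$ and $k=0$.

**Parameters:** Choose symmetric positive definite matrices $P_k,Q_k$, a continuous monotone function $G_1^k:\mathbb R^m\to\mathbb R^m$ and a number $\bar c_k>0$. Put $c=\bar c_k$.

**Inexact Splitting Step:** Find $\hat y,\hat h,\gamma$ and $\varepsilon^y,\varepsilon^\Gamma\ge0$ with $\hat h\in H^{\varepsilon^y}(\hat y)$ and $\gamma\in\Gamma_{z^k}^{\varepsilon^\Gamma}(\hat y)$. Put

$$g=\gamma+G_1^k(\hat y)-G_1^k(y^k),\qquad e=cQ_k(g+\hat h)+\hat y-y^k.$$

**Inexact Proximal Step:** Find $\hat x,\hat u$ and $\varepsilon^x\ge0$ with $\hat u\in F(\cdot,\hat y)^{\varepsilon^x}(\hat x)$, and put $r=cP_k\hat u+\hat x-x^k$. With $\hat z=(\hat x,\hat y)$, pick any $\hat g\in G(\hat z)$ and put

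$$\hat v=(\hat u,\hat g+\hat h),\quad\varepsilon=\varepsilon^x+\varepsilon^y,\quad d=(d_x,d_y)=\hat z-z^k,\quad\varphi=-\langle\hat v,d\rangle-\varepsilon.$$

The output of these two steps is called a *trial*. It must satisfy $\hat v\in T^\varepsilon(\hat z)$, and either (3) or

$$|e|_k^2+2c(\varepsilon^y+\varepsilon^\Gamma)\le\tfrac1{16}|d_y|_k^2,\qquad|r|_k^2+2c\varepsilon^x\le\tfrac1{16}|d|_k^2.\tag{4}$$

**Separation Test:** If $d=0$, stop. Otherwise accept the trial if

$$c\varphi\ge\delta|d|_k^2.\tag{5}$$

If (5) fails, reject the trial, replace $c$ by $\beta c$ and return to the Inexact Splitting Step.

**Iterates Update:** Denote the accepted data by $c_k,\hat z^k,\hat v^k,\varepsilon_k,d^k,\varphi_k$. Choose $\tau_k\in(1-\theta,1+\theta)$ and put

$$z^{k+1}=z^k-\tau_k\frac{\varphi_k}{\|\hat v^k\|^2_{M_k}}M_k\hat v^k.\tag{6}$$

Increase $k$ by one and return to Parameters.

A trial satisfying (4) will be called *accurate*. An *exact* trial has $e=0$, $r=0$ and $\varepsilon=\varepsilon^\Gamma=0$. Exact trials meet all the requirements, and they exist for every $c>0$ because $H+\Gamma_{z^k}+G_1^k$ and $F(\cdot,\hat y)$ are maximal monotone.

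The requirement $\hat v\in T^\varepsilon(\hat z)$ is automatic if $\varepsilon=0$. It is also automatic if $\varepsilon^x=0$ and $F\times G$ is monotone on $\mathbb R^n\times Y$: add the defining inequalities for $F\times G$ and for $H^{\varepsilon^y}$. In the remaining cases it plays the role of Assumption A5 of [15]. No such requirement is attached to $\varepsilon^\Gamma$.

Expanding the square shows that (3) is equivalent to

$$c\varphi\ge\delta\left(c^2\|\hat v\|_{M_k}^2+|d|_k^2\right).\tag{7}$$

Thus (3) implies (5), and every rejected trial is accurate. Tests of the form (5) are used for continuous operators in [12]. The example in Section 3.2 shows that, for set-valued $G$, exact trials can violate (3) for every $c>0$.

We say that $\{z^k\}$ *converges linearly* if it converges R-linearly and, for some $k_0$, its distance to $S$ in the norm $|\cdot|_{k_0}$ decreases Q-linearly for $k\ge k_0$.

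**Theorem 2.3.** *Assume B1–B3 and $S\ne\emptyset$. Let the functions $G_1^k$ be uniformly equicontinuous on bounded sets, and suppose that for some $\lambda_l,\lambda_u,c_u>0$ and $\eta_k\ge0$,*

$$\lambda_lI\preceq M_k\preceq\lambda_uI,\qquad M_k\preceq(1+\eta_k)M_{k+1},\qquad\sum_k\eta_k<\infty,\tag{8}$$

$$\bar c_k\le c_u,\qquad\limsup_{k\to\infty}\bar c_k>0.\tag{9}$$

*(a) If $z^k\notin S$, then iteration $k$ of Algorithm 2.2 produces $z^{k+1}$ after finitely many trials. If the sequence $\{z^k\}$ is infinite, it converges to a point $z^*=(x^*,y^*)\in S$.*

*(b) Suppose also that, for some $\kappa,L>0$ and all $z$ and $z'=(x',y')$ near $z^*$,*

$$\operatorname{dist}(z,S)\le\kappa\operatorname{dist}(0,T(z)),\tag{10}$$

$$\Gamma_z(y')\subset G(z')+L\|z'-z\|\mathcal B,\tag{11}$$

*and that all $G_1^k$ are $L$-Lipschitz on one neighborhood of $y^*$. Let $\inf_k\bar c_k>0$, and in every trial let $\varepsilon^\Gamma=0$ and let $\hat g$ be the point of $G(\hat z)$ nearest to $\gamma$. Then $\inf_kc_k>0$ and $\{z^k\}$ converges linearly.*

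Every run covered by [15, Theorem 2.2] is a run of Algorithm 2.2 with the constant model, in which each first trial satisfies (3) with $\sigma=\sup_k\sigma_k$. For that model, (11) is local Lipschitz continuity of $G$. The metric subregularity condition (10) follows from the Lipschitzian property of $T^{-1}$ at zero. Hence Theorem 2.3 contains the convergence and rate assertions of [15], with no tuning of the parameters. For the model $\Gamma_z(y')=G(x,y')$, condition (11) compares $G(x,y')$ with $G(x',y')$ and allows $G$ to be discontinuous in $y$.

The proof uses three lemmas. The first is the known Fejér argument for hybrid projection methods [18, 15, 22], included in the form that we need.

**Lemma 2.4.** *Let $T$ be maximal monotone with $S\neq\emptyset$, and assume (8). Let $\{z^k\}$ satisfy (6), where $\tau_k\in(1-\theta,1+\theta)$, $\hat v^k\in T^{\varepsilon_k}(\hat z^k)$, $d^k=\hat z^k-z^k$ and $\varphi_k=-\langle\hat v^k,d^k\rangle-\varepsilon_k>0$. Put $\rho_k=\varphi_k/\|\hat v^k\|_{M_k}$.*

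*(i) The sequence $\{z^k\}$ is bounded and $\sum_k\rho_k^2<\infty$. If a cluster point lies in $S$, the sequence converges to it.*

*(ii) If $z^k\to z^*\in S$, (10) holds near $z^*$, and $\|\hat v^k\|+\|d^k\|=O(\rho_k)$, then the convergence is linear.*

**Proof.** For $\bar z\in S$ we have $\langle\hat v^k,z^k-\bar z\rangle\ge\varphi_k$. Also $\tau_k(2-\tau_k)\ge1-\theta^2$ and $|\cdot|_{k+1}^2\le(1+\eta_k)|\cdot|_k^2$. Expanding the square in (6) therefore gives

$$|z^{k+1}-\bar z|_{k+1}^2\le(1+\eta_k)\left(|z^k-\bar z|_k^2-(1-\theta^2)\rho_k^2\right).\tag{12}$$

The products $\pi_k=\prod_{j<k}(1+\eta_j)$ converge. By (12), the quantity $|z^k-\bar z|_k^2/\pi_k$ decreases at step $k$ by at least $(1-\theta^2)\rho_k^2/\pi_k$. This proves (i).

For (ii), Minty's theorem gives $\psi^k\in T(\xi^k)$ with $\xi^k+\psi^k=\hat z^k+\hat v^k$. By the definition of the enlargement,

$$\|\xi^k-\hat z^k\|^2=\|\psi^k-\hat v^k\|^2\le\varepsilon_k\le\|\hat v^k\|\,\|d^k\|.$$

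Thus $\|\xi^k-z^k\|+\|\psi^k\|=O(\rho_k)$. In particular $\xi^k\to z^*$, and (10) yields $\operatorname{dist}(z^k,S)=O(\rho_k)$.

Let $D_k$ be the distance from $z^k$ to $S$ in $|\cdot|_k$. Taking the nearest solution as $\bar z$ in (12), we obtain $D_{k+1}\le qD_k$ for some $q<1$ and all large $k$. We also obtain $|z^{k+1}-z^k|_k\le2\rho_k=O(D_k)$, so the convergence is R-linear. Finally, the matrices $M_k^{-1}/\pi_k$ are nonincreasing, so $M_k$ converges. For large $k_0$, the ratios between the norms $|\cdot|_k$, $k\ge k_0$, are then as close to one as desired. This gives the Q-linear decrease in $|\cdot|_{k_0}$. □

In the next two lemmas, B1–B3 and the conditions on the parameters in Theorem 2.3(a) are in force. Every trial made at a point $z=(x,y)$ satisfies

$$\hat h\in H^\varepsilon(\hat y),\quad\gamma\in\Gamma_z^{\varepsilon^\Gamma}(\hat y),\quad\hat g\in G(\hat z),\quad(\hat u,\hat g+\hat h)\in T^\varepsilon(\hat z),\quad \hat z=z+d.\tag{13}$$

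**Lemma 2.5.** *For every bounded set $Z$ there are $C>0$ and a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that every accurate trial made at a point of $Z$, with any $k$ and any $c\le c_u$, satisfies*

$$\|d\|\le C,\quad\|g-\gamma\|\le\omega(\|d\|),\quad c\|(\hat u,g+\hat h)\|\le C\|d\|,\quad c(\varepsilon+\varepsilon^\Gamma)\le C\|d\|^2.\tag{14}$$

*If the trial is rejected, then also*

$$\|d\|^2\le Cc\left(\langle\hat g-g,d_y\rangle-\varepsilon^\Gamma\right).\tag{15}$$

**Proof.** Fix $h^\circ\in H(y^\circ)$. For $z\in Z$ take $\gamma^\circ\in\Gamma_z(y^\circ)$ and put $b=h^\circ+\gamma^\circ+G_1^k(y^\circ)-G_1^k(y)$. This vector is bounded uniformly in $z$ and $k$. Monotonicity gives $\langle g+\hat h-b,\hat y-y^\circ\rangle\ge-\varepsilon^y-\varepsilon^\Gamma$, that is,

$$\langle Q_k^{-1}(e-d_y)-cb,\ d_y+y-y^\circ\rangle+c(\varepsilon^y+\varepsilon^\Gamma)\ge0.$$

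By (4), $|e|_k\le|d_y|_k/4$ and $c(\varepsilon^y+\varepsilon^\Gamma)\le|d_y|_k^2/32$. Hence $\frac12|d_y|_k^2\le C_1(1+|d_y|_k)$ with a uniform constant $C_1$, so $d_y$ is bounded.

Since $\hat y\in Y$, B3 now provides a uniformly bounded $u^\circ\in F(x^\circ,\hat y)$. As before,

$$\langle P_k^{-1}(r-d_x)-cu^\circ,\ d_x+x-x^\circ\rangle+c\varepsilon^x\ge0.$$

Using (4) and the bound on $d_y$, we get $\frac12|d_x|_k^2\le C_2(1+|d_x|_k)$. This proves the first estimate in (14). For the second, let $\omega$ be a common modulus of continuity of the $G_1^k$ on a ball containing all the points $y$ and $\hat y$. The last two follow from

$$cM_k(\hat u,g+\hat h)=(r,e)-d,\qquad|(r,e)|_k^2+2c(\varepsilon+\varepsilon^\Gamma)\le\tfrac18|d|_k^2.$$

These two relations and the inequality $st\le2s^2+t^2/8$ also give

$$\begin{aligned}c\varphi+c\left(\langle\hat g-g,d_y\rangle-\varepsilon^\Gamma\right)&=|d|_k^2-\langle M_k^{-1}(r,e),d\rangle-c(\varepsilon+\varepsilon^\Gamma)\\&\ge\tfrac78|d|_k^2-2|(r,e)|_k^2-c(\varepsilon+\varepsilon^\Gamma)\ \ge\ \tfrac58|d|_k^2.\end{aligned}$$

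A rejected trial has $c\varphi<\frac12|d|_k^2$, so (15) holds for any $C\ge8\lambda_u$. □

We will apply (13)–(15) to limits of trials, which need not be trials themselves. The next lemma is therefore stated for arbitrary tuples $(z,c,d,\hat u,\hat h,\gamma,g,\hat g,\varepsilon,\varepsilon^\Gamma)$ with $0<c\le c_u$ and $\varepsilon,\varepsilon^\Gamma\ge0$. The constant $C$ and the function $\omega$ are fixed.

**Lemma 2.6.** *(i) The relations (13) are preserved under limits. If they hold along a sequence on which $z$, $d$ and $\varepsilon^\Gamma$ are bounded, then $\gamma$ and $\hat g$ are bounded.*

*(ii) If (13) and (14) hold along a sequence on which $z\to\bar z$ and $d/c\to0$, then $\bar z\in S$.*

*(iii) A tuple satisfying (13)–(15) satisfies*

$$\|d\|\le Cc\left(\operatorname{dist}(\hat g,G(z))+\omega(\|d\|)\right).\tag{16}$$

**Proof.** (i) Only the assertions about $\gamma$ need proof. For a unit vector $s$ and $b\in\Gamma_z(\hat y+s)$ we have $\langle\gamma,s\rangle\le\|b\|+\varepsilon^\Gamma$. This gives boundedness.

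Now let $\gamma_j\in\Gamma_{z_j}^{\varepsilon_j}(\hat y_j)$ with $(z_j,\hat y_j,\gamma_j,\varepsilon_j)\to(z,\hat y,\gamma,\varepsilon^\Gamma)$, and fix $\gamma'\in\Gamma_z(y')$. By Minty's theorem there are $\gamma'_j\in\Gamma_{z_j}(y'_j)$ with $y'_j+\gamma'_j=y'+\gamma'$. Monotonicity gives $\|y'_j-y'\|\le\|\gamma'-b_j\|$ for any $b_j\in\Gamma_{z_j}(y')$, so the pairs $(y'_j,\gamma'_j)$ are bounded. Each cluster point lies in the graph of $\Gamma_z$ and has sum $y'+\gamma'$, so by monotonicity it equals $(y',\gamma')$. Passing to the limit in $\langle\gamma_j-\gamma'_j,\hat y_j-y'_j\rangle\ge-\varepsilon_j$ proves that $\gamma\in\Gamma_z^{\varepsilon^\Gamma}(\hat y)$.

(ii) By (14), the quantities $d$, $\hat u$, $\gamma+\hat h$, $\varepsilon$ and $\varepsilon^\Gamma$ tend to zero. By (i), we may assume that $\gamma\to\bar\gamma$ and $\hat g\to\bar g$. Writing $\bar z=(\bar x,\bar y)$, we obtain

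$$\bar\gamma\in\Gamma_{\bar z}(\bar y)=G(\bar z),\qquad-\bar\gamma\in H(\bar y),\qquad(0,\bar g-\bar\gamma)\in T(\bar z).$$

The vectors $\bar g$ and $\bar\gamma$ may differ. However, the first two inclusions give $0\in G(\bar z)+H(\bar y)$, and the third gives $0\in F(\bar z)$. Since $T(\bar z)$ is the product of these sets, $\bar z\in S$.

(iii) Every $\gamma'\in G(z)=\Gamma_z(y)$ satisfies $\langle\gamma-\gamma',d_y\rangle\ge-\varepsilon^\Gamma$. Hence

$$\langle\hat g-g,d_y\rangle-\varepsilon^\Gamma\le\langle\hat g-\gamma',d_y\rangle+\langle\gamma-g,d_y\rangle\le\left(\|\hat g-\gamma'\|+\omega(\|d\|)\right)\|d\|.$$

Insert this in (15) and minimize over $\gamma'$. □

**Proof of Theorem 2.3.** We first establish the following claim.

$(*)$ *If (13)–(15) hold for a sequence of tuples with one fixed point $z=\bar z$ and with $c\to0$, then $\bar z\in S$.*

Indeed, $d$ and $\hat g$ are bounded, so (16) gives $d\to0$. Since $G$ is closed and locally bounded and $\hat g\in G(\bar z+d)$, it follows that $\operatorname{dist}(\hat g,G(\bar z))\to0$. A second use of (16) gives $d/c\to0$, and Lemma 2.6(ii) applies.

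(a) If all trials at $z^k$ are rejected, then $z^k\in S$ by Lemma 2.5 and $(*)$. Suppose that a trial has $d=0$. If it satisfies (3), then $\hat v=0$ and $\varepsilon=0$, so $z^k\in S$. If it is accurate, the same conclusion follows from Lemma 2.6(ii) applied to a constant sequence. Thus for $z^k\notin S$ some trial with $d\ne0$ is accepted. It has $\varphi_k>0$, hence $\hat v^k\ne0$, and (6) is well-defined.

Let the sequence be infinite. By Lemma 2.4 it is bounded, $\rho_k\to0$, and it suffices to find one cluster point in $S$. Take $C$ and $\omega$ from Lemma 2.5, with $Z$ the set of all iterates. By (9), there is a subsequence on which $\bar c_k\to\bar c>0$ and $z^k\to\bar z$. After passing to a further subsequence, one of three cases occurs.

*Case 1: $c_k$ is bounded away from zero and the accepted trials satisfy (3).* Dividing (7) by $c_k\|\hat v^k\|_{M_k}$ gives

$$\rho_k\ge\delta c_k\|\hat v^k\|_{M_k},\qquad\rho_k\ge2\delta|d^k|_k.\tag{17}$$

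Thus $\hat v^k\to0$, $d^k\to0$ and $\varepsilon_k\le\|\hat v^k\|\|d^k\|\to0$. Therefore $\bar z\in S$.

*Case 2: $c_k$ is bounded away from zero and the accepted trials are accurate.* By (14) and Lemma 2.6(i), the vectors $\hat v^k$ are bounded. By (5),

$$\delta|d^k|_k^2\le c_u\rho_k\|\hat v^k\|_{M_k}\to0.\tag{18}$$

Hence $d^k/c_k\to0$, and $\bar z\in S$ by Lemma 2.6(ii).

*Case 3: the number of rejected trials tends to infinity.* Fix an integer $i\ge0$. For all large $k$ in the subsequence, the trial with $c=\bar c_k\beta^i$ is rejected, so it satisfies (13)–(15). These values of $c$ tend to $\bar c\beta^i>0$. By (14) and Lemma 2.6(i), all entries of the corresponding tuples are bounded. Any cluster point of the tuples satisfies (13)–(15) with $z=\bar z$, with $c=\bar c\beta^i$, and with the same $C$ and $\omega$. We obtain one such tuple for each $i$. Letting $i\to\infty$ and applying $(*)$ gives $\bar z\in S$.

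(b) By (16), all rejected trials satisfy $\|d\|\le C'c$ for one constant $C'$. Hence there is $c'>0$ such that, for large $k$, every rejected trial with $c<c'$ has both $z^k$ and $\hat z$ in a neighborhood of $z^*$ on which the Lipschitz conditions hold. For any trial with both points in this neighborhood, (11) and the choice of $\hat g$ give

$$\|\hat g-g\|\le\|\hat g-\gamma\|+\|\gamma-g\|\le2L\|d\|.\tag{19}$$

If such a trial is rejected, then $d\neq0$, and (15) forces $c\ge1/(2CL)$. Consequently, for large $k$,

$$c_k\ge\min\{\bar c_k,\ \beta c',\ \beta/(2CL)\},$$

which proves that $\inf_kc_k>0$.

For accepted trials satisfying (3), the estimate $\|\hat v^k\|+\|d^k\|=O(\rho_k)$ now follows from (17). Along the other accepted trials, $d^k\to0$ as in Case 2. Thus (19) eventually applies to them, and together with (14) it yields $\|\hat v^k\|=O(\|d^k\|)$. The inequality in (18) then gives $\|d^k\|=O(\rho_k)$. Lemma 2.4(ii) completes the proof. □

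## 3. Applications

We first determine which couplings of several blocks admit parallel decomposition by Algorithm 2.2. We then treat saddle problems and games, and finally remove the backtracking for everywhere defined couplings.

### 3.1. Parallel Decomposition and Product-Valued Couplings

Let $n=0$ and $y=(y_1,\dots,y_p)\in\mathbb R^{m_1}\times\dots\times\mathbb R^{m_p}=\mathbb R^m$. Call $H$ *separable* if $H(y)=H_1(y_1)\times\dots\times H_p(y_p)$ with each $H_i$ maximal monotone. Let $G$ be maximal monotone with $\operatorname{dom}G=\mathbb R^m$, and let $G_i(y)$ be the projection of the set $G(y)$ onto the $i$-th block. We say that $G$ is *product-valued* if

$$G(y)=G_1(y)\times\dots\times G_p(y)\qquad\text{for all }y.$$

Each factor may depend on all the variables, and every single-valued $G$ is product-valued. Let $(y_{-i},y_i')$ denote $y$ with its $i$-th block replaced by $y'_i$, and put

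$$\Gamma_y(y')=\prod_{i=1}^pG_i(y_{-i},y'_i).\tag{20}$$

With $G_1^k=0$ and $Q_k=\operatorname{diag}(Q_{k,1},\dots,Q_{k,p})$, the exact splitting step consists of the $p$ independent problems

$$0\in cQ_{k,i}\left[G_i(y^k_{-i},\hat y_i)+H_i(\hat y_i)\right]+\hat y_i-y_i^k.$$

By the *parallel method* we mean Algorithm 2.2 with these choices, exact trials, and parameters satisfying (8) and (9).

**Theorem 3.1.** *For a maximal monotone $G$ with $\operatorname{dom}G=\mathbb R^m$, the following are equivalent.*

*(i) $G$ is product-valued.*

*(ii) For every separable $H$ such that $G+H$ has a zero, every run of the parallel method either has a zero of $G+H$ as its last iterate or converges to one.*

*Suppose that (i) holds and that $G$ and $H$ are polyhedral, i.e., their graphs are finite unions of convex polyhedra. Then every infinite run in (ii) with $\inf_k\bar c_k>0$ and the nearest-point choice of $\hat g$ converges linearly.*

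The rate assertion rests on an automatic regularity property.

**Lemma 3.2.** *Let $G$ be maximal monotone, everywhere defined, product-valued and polyhedral. Then there is $L$ such that, for every $i$,*

$$G_i(y)\subset G_i(y')+L\|y'-y\|\mathcal B\qquad\text{whenever }y_i=y'_i.$$

**Proof.** Write $G$ as a finite union of mappings $E_j$ with convex polyhedral graphs. Such a mapping is Lipschitz on its domain in the Hausdorff distance [27]. Let $L$ be a common constant.

Fix $y$, an element $g_i\in G_i(y)$ and a vector $s$ with $s_i=0$. We first show that

$$\operatorname{dist}(g_i,G_i(y+ts))\le Lt\|s\|\tag{21}$$

for all small $t>0$. Since $G(y)$ is a compact product and $s_i=0$, we can complete $g_i$ to a vector $g\in G(y)$ that maximizes $\langle\cdot,s\rangle$ over $G(y)$. Minty's theorem, applied to $G(y+t\,\cdot)$, gives $g^t\in G(y+ts^t)$ with $s^t+g^t=s+g$. By monotonicity $\langle g^t-g,s^t\rangle\ge0$, that is,

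$$\|g^t-g\|^2\le\langle g^t-g,s\rangle.$$

Hence $g^t$ and $s^t$ are bounded, and all cluster points of $g^t$ as $t\downarrow0$ lie in $G(y)$. By the choice of $g$, the upper limit of the right-hand side is nonpositive. So $g^t\to g$ and $s^t\to s$.

For some $j$ we have $g^t\in E_j(y+ts^t)$ along a sequence $t\downarrow0$. Then $g\in E_j(y)$. The cone generated by $\operatorname{dom}E_j-y$ is polyhedral, hence closed, so it contains $s$. Therefore $y+ts\in\operatorname{dom}E_j$ for all small $t$, and the Lipschitz property of $E_j$ gives (21).

Now take $s=y'-y$. Since $G$ is closed and locally bounded, there is a largest $t^*\in[0,1]$ satisfying (21). If $t^*<1$, apply the local result at $y+t^*s$ to the point of $G_i(y+t^*s)$ nearest to $g_i$. The triangle inequality then gives (21) for some $t\in(t^*,1]$, a contradiction. □

**Proof of Theorem 3.1.** The operator $G$ is closed and locally bounded, and hence so is (20). Each factor in (20) is maximal monotone in $y_i'$, by the sum rule applied to $G$ and the normal cone to the affine space on which the other blocks are fixed. Thus (20) satisfies B1 exactly when $\Gamma_y(y)=G(y)$ for all $y$, which is (i). Since $G+H$ is maximal monotone, Theorem 2.3(a) shows that (i) implies (ii).

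If (i) fails, choose $\bar y$ and $b\in\Gamma_{\bar y}(\bar y)\setminus G(\bar y)$, and put $H(y)=y-\bar y-b$. This operator is separable. By Minty's theorem $G+H$ has a zero, and $\bar y$ is not one. Yet at $y^0=\bar y$ the unique solution of the splitting step is $\hat y=\bar y$, for every $c$ and $Q_0$. The method stops there, so (ii) fails.

In the polyhedral case, Lemma 3.2 gives (11) with constant $\sqrt p\,L$. The mapping $(G+H)^{-1}$ is polyhedral, and by Robinson's theorem [19] polyhedral mappings are locally upper Lipschitz at every point. This gives (10), and Theorem 2.3(b) applies. □

### 3.2. Nonsmooth Saddle Problems and Monotone Games

Product values arise whenever each block of variables is governed by its own optimization problem.

**Corollary 3.3.** *Assumptions B1–B3 hold in each of the following settings. Thus, if a solution exists and the parameters are as in Theorem 2.3, Algorithm 2.2 either ends at a solution or converges to one.*

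*(a) Saddle points of $f(x)+\Phi(x,y)-h(y)$, where $\Phi$ is finite and convex-concave on $\mathbb R^n\times\mathbb R^m$ and $f,h$ are closed proper convex. Here $F=\partial f+\partial_x\Phi$, $G=\partial_y(-\Phi)$, $H=\partial h$ and $\Gamma_z(y')=G(x,y')$.*

*(b) Nash equilibria of a game with nonempty closed convex strategy sets $Y_i$ and continuous costs $f_i:\mathbb R^m\to\mathbb R$, convex in $y_i$, such that $G=\prod_i\partial_{y_i}f_i$ is monotone on $Y=\prod_iY_i$. Here $n=0$, $H=N_Y$ and the model is (20).*

**Proof.** (a) By [20], $\partial_x\Phi\times\partial_y(-\Phi)$ is maximal monotone. It is everywhere defined, hence locally bounded, which gives B1. The sum rule and Lemma 2.1 give B3.

(b) Continuity of the costs and the subgradient inequality show that (20) is closed and bounded on bounded sets, so B1 holds. It remains to prove that the monotone operator $T=G+N_Y$ is maximal.

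Let $w\in T^0(y)$, and let $y'$ be the projection of $y$ onto $Y$. Testing the defining inequality at $y'$ with the normals $t(y-y')$, $t\to\infty$, gives $y\in Y$. Testing it at points $y+ts\in Y$ with $t\downarrow0$ gives $\max_{g\in G(y)}\langle g-w,s\rangle\ge0$ for all feasible directions $s$, and hence for all tangent directions. The closed convex set $G(y)-w+N_Y(y)$ therefore has a nonnegative support function. So it contains zero, and $w\in T(y)$. □

Convergent methods for nonsmooth saddle problems were already given in [13]. Part (b) requires neither differentiability nor the convex-concave Nikaido–Isoda function of [10].

The following example shows why we replaced (3) by (5). Take $f=h=0$ and

$$\Phi(x,y)=4x^2-ax+\tfrac12y-\sqrt{y^2+x^4},\qquad0<8a^2<1-\sigma^2.$$

The square root is convex in $y$, and its second derivative in $x$ is at most $6$. Thus $\Phi$ is convex-concave, and it has a saddle point by coercivity. At $z^k=(0,0)$, with $M_k=I$ and $G_1^k=0$, the exact trial is

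$$\hat y=0,\qquad\hat x=\frac{ca}{1+6c},\qquad\hat v=\left(-\frac{\hat x}c,-\frac12\right).$$

Here $G(\hat z)$ is a singleton. Condition (3) would require $(1-\sigma^2)/4\le2\sigma^2\hat x^2/c^2\le2a^2$, so it fails for every $c>0$. In contrast, (5) holds for every $c>0$.

### 3.3. Decomposition with Arbitrary Regularization Parameters

We return to the setting of Section 3.1. For linear skew couplings, projective splitting needs no smallness condition on the regularization parameters [1]. The next method has this property for nonlinear and set-valued couplings. It combines a stretching of each block displacement by the factor $p$, familiar from separable surrogate methods [9], with the transportation formula for enlargements [6].

**Algorithm 3.4.** Fix $\theta\in(0,1)$. Given $y^k$, choose $c_k>0$, a block-diagonal positive definite matrix $Q_k$ and $\tau_k\in(1-\theta,1+\theta)$.

1. For each $i$, find $d_i^k$, $h_i\in H_i(y_i^k+d_i^k)$ and $g_i\in G_i(y^{k,i})$, where $y^{k,i}=(y^k_{-i},y_i^k+p\,d_i^k)$, such that
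$$c_kQ_{k,i}(g_i+h_i)+d_i^k=0.$$
Stop if $d^k=0$.
2. For each $i$, pick $g^{(i)}\in G(y^{k,i})$ with $i$-th block $g_i$. With $h=(h_1,\dots,h_p)$, put
$$\hat v^k=h+\frac1p\sum_{i=1}^pg^{(i)},\qquad y^{k+1}=y^k-\tau_k\frac{|d^k|_k^2}{c_k\|\hat v^k\|_{Q_k}^2}Q_k\hat v^k.$$

**Theorem 3.5.** *Let $G$ be maximal monotone, everywhere defined and product-valued. Let $H$ be separable, and let $T=G+H$ have a zero. Assume (8) with $M_k=Q_k$, and let $c_l\le c_k\le c_u$ for arbitrary $0<c_l\le c_u$.*

*Then Algorithm 3.4 is well-defined. It either stops at a solution, or converges to a solution $y^*$ with $\sum_k\|d^k\|^4<\infty$. In the latter case the convergence is linear if, near $y^*$, condition (10) holds and $G$ is single-valued and Lipschitz-continuous.*

**Proof.** Step 1 is the exact splitting step, with $G_1^k=0$, for

$$\Gamma_y(y')=\prod_{i=1}^pG_i\big(y_{-i},\,y_i+p(y'_i-y_i)\big).$$

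Like (20), this model satisfies B1. So the step is solvable, and $d^k=0$ implies $y^k\in S$.

The point $\hat y=y^k+d^k$ is the mean of the points $y^{k,i}$. Put

$$\varepsilon_k=\frac1p\sum_i\langle g^{(i)},y^{k,i}-\hat y\rangle.$$

For $g'\in G(y')$ and $h'\in H(y')$, monotonicity gives

$$0\le\langle h-h',\hat y-y'\rangle+\frac1p\sum_i\langle g^{(i)}-g',y^{k,i}-y'\rangle=\langle\hat v^k-g'-h',\hat y-y'\rangle+\varepsilon_k.$$

The choice $y'=\hat y$ shows that $\varepsilon_k\ge0$, and therefore $\hat v^k\in T^{\varepsilon_k}(\hat y)$. Since $y^{k,i}-y^k$ is nonzero only in block $i$,

$$-\langle\hat v^k,d^k\rangle-\varepsilon_k=-\langle h,d^k\rangle-\frac1p\sum_i\langle g^{(i)},y^{k,i}-y^k\rangle=-\sum_i\langle h_i+g_i,d_i^k\rangle=\frac{|d^k|_k^2}{c_k}.$$

This identity holds for every $c_k$. It shows that $\hat v^k\ne0$ when $d^k\neq0$, and that the update is (6) with $\varphi_k=|d^k|_k^2/c_k$. By Lemma 2.4, an infinite sequence $\{y^k\}$ is bounded and $\sum_k\rho_k^2<\infty$.

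Step 1, completed by any $\hat g\in G(\hat y)$, is an exact trial for the model above. By Lemma 2.5 the vectors $d^k$ are bounded, and hence so are $g^{(i)}$, $h$ and $\hat v^k$. Thus

$$|d^k|_k^2=c_k\rho_k\|\hat v^k\|_{Q_k}=O(\rho_k),\tag{22}$$

which gives $\sum_k\|d^k\|^4<\infty$. In particular $d^k/c_k\to0$. By Lemma 2.6(ii) every cluster point is a solution, and by Lemma 2.4(i) the sequence converges.

If $G$ is Lipschitz near $y^*$, each $g^{(i)}$ and the vector $g=(g_1,\dots,g_p)$ differ from $G(y^k)$ by $O(\|d^k\|)$. Since $g+h=-c_k^{-1}Q_k^{-1}d^k$, we get $\|\hat v^k\|=O(\|d^k\|)$. The first equality in (22) then gives $\|d^k\|=O(\rho_k)$, and Lemma 2.4(ii) applies. □
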